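\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\nuc}[1]{\|#1\|_{S_1}}
\newcommand{\spec}[1]{\|#1\|_{S_\infty}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Polar}{Polar}
\DeclareMathOperator{\Softmax}{Softmax}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\title{Padded OrthoNormalized Updates:\\ Steepest Common Descent for Multitask Learning}
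\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-task learning with matrix-valued parameters calls for the steepest common descent direction under the spectral norm. The MOON method is derived from this subproblem and reaches Pareto stationarity at rate $\cO(T^{-1/2})$ with exact gradients and $\cO(T^{-1/4})$ with stochastic gradients. However, its analysis assumes bounded losses and gradients and keeps the task weights nearly constant. The best known guarantee in this geometry that also tracks the subproblem at every iteration costs $\widetilde\cO(\epsilon^{-13})$ iterations with exact gradients. In this paper, we pad the matrix before orthonormalizing it, and obtain $\epsilon$-stationarity together with an iteration-wise $\epsilon$-accurate primal--dual solution of the subproblem. With exact gradients, a padding that follows the task weights needs $\cO(\epsilon^{-2})$ gradient evaluations and $\cO(\epsilon^{-3})$ orthonormalizations, independently of the matrix dimensions. With stochastic gradients, a constant padding needs $\cO(\epsilon^{-4})$ samples in a single loop. For stationarity alone we attain the minimax leading term, with MOON's loss bound replaced by the largest decrease that all objectives can achieve together. For objectives bounded below, no assumption on the trajectory is needed. We also give a stochastic instance on which the original MOON misses these guarantees for every choice of hyperparameters.
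\end{abstract}

\section{Introduction}

Training one model on several tasks means decreasing several losses whose gradients may disagree. Multi-objective optimization (MOO) resolves the disagreement by moving along a direction that is good for all tasks at once \cite{fliege,sener}. When the parameters are matrices, the spectral norm is a natural measure of step length, and steepest descent in this norm orthonormalizes the gradient \cite{bernstein,muon}.

Zhou et al.\ \cite{moon} combined these ideas in MOON, which orthonormalizes the momentum of a weighted gradient and updates the task weights online. Their main theorem bounds the averaged Pareto-stationarity measure by $\cO(T^{-1/2})$ with exact gradients and $\cO(T^{-1/4})$ with noise. These exponents are optimal, but the theorem leaves the multi-objective part of the method unexplained. It assumes that all losses and gradients stay bounded along the trajectory. It also uses a weight stepsize of order $1/T$, so the run stays close to a fixed scalarization and need not produce common descent directions. Chayti, Mirrokni and Jaggi \cite{chayti} allow a weight stepsize of order $T^{-3/4}$ under noise, still assuming bounded gradients. With exact gradients they also control the error of the weights at every iteration, at a total cost of $\widetilde\cO(\epsilon^{-13})$ iterations.

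The obstacle is that the polar factor is discontinuous at rank-deficient matrices, and minimizing a nuclear norm tends to produce such matrices. Under noise, the discontinuity can bias the scores that drive the weights. Without noise, it obstructs acceleration, and the usual smoothing introduces a factor that grows with the rank.

We handle both problems by orthonormalizing a \emph{padded} matrix $[M,P]$ and keeping the first block of the result. The device is due to Jiang et al.\ \cite{jiang}, who use it for a single objective. We choose $P$ from the current task weights or from the noise level, and we analyze the direction and the weights as the two players of a game.

For $m$ objectives, we contribute the following. \textbf{(1)} A weight-dependent padding solves the spectral common descent problem to accuracy $\epsilon$ in $\cO(\epsilon^{-1}\log m)$ steps, with no dependence on the matrix dimensions. It yields a monotone deterministic method that uses $\cO(\epsilon^{-2})$ gradient evaluations and $\cO(\epsilon^{-3})$ orthonormalizations (Theorem~\ref{thm:det}). \textbf{(2)} A single-loop stochastic method attains the minimax leading term for weight stepsizes as large as $T^{-1/4}$ (Theorem~\ref{thm:stoch}), and needs no bound on the trajectory (Corollary~\ref{cor:free}). \textbf{(3)} With averaged steps, the same method solves the subproblem at every iteration after a short burn-in, and uses $\cO(\epsilon^{-4})$ samples in total (Theorem~\ref{thm:track}).

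\section{Background}

\paragraph{Multi-Objective Optimization.}
We minimize $m\ge2$ objectives $\ell^1,\dots,\ell^m:\R^{p\times q}\to\R$, starting from $\Theta_1$. Transposing if necessary, we take $p\le q$ and put $\rho=\sqrt p$. The spectral and nuclear norms are $\spec{\cdot}$ and $\nuc{\cdot}$, and $\nuc X\le\rho\|X\|_F$. For $z$ in the probability simplex $\Delta_m$, let $\ell^z=\sum_iz_i\ell^i$. By the minimax theorem, the Pareto-stationarity measure of \cite{moon} is the value of a game:
\begin{equation}\label{eq:game}
\cG(\Theta):=\min_{z\in\Delta_m}\nuc{\nabla\ell^z(\Theta)}=\max_{\spec W\le1}\ \min_i\ip{\nabla\ell^i(\Theta)}{W}.
\end{equation}
If $W$ is a maximizer, then $-W$ is a steepest common descent direction.

\begin{definition}
\textbf{Duality gap:} for $\spec W\le1$ and $z\in\Delta_m$,
\[
\Gap(\Theta;W,z)=\nuc{\nabla\ell^z(\Theta)}-\min_i\ip{\nabla\ell^i(\Theta)}{W}.
\]
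\textbf{Pareto merit} \cite{tanabe}: $u_0=\sup_\Theta\min_i\big(\ell^i(\Theta_1)-\ell^i(\Theta)\big)$.
\end{definition}

A gap of at most $\epsilon$ means that $z$ is $\epsilon$-optimal in \eqref{eq:game} and that every objective decreases along $-W$ at rate at least $\cG(\Theta)-\epsilon$. The merit is at most the optimality gap of any one objective or weighted sum, so $u_0\le2B$ if $|\ell^i|\le B$. It can be finite when all those gaps are infinite, as for the pair $-\log(1+e^{\pm x})$. We write
\[
R=\max_i\big(\ell^i(\Theta_1)-\inf\ell^i\big)\ \ge u_0,\qquad h_t=\max_i\nuc{\nabla\ell^i(\Theta_t)}.
\]

\paragraph{Orthonormalized Updates.}
For a matrix $X$ with $p$ rows and at least $p$ columns, $\Polar(X)$ denotes a matrix $O$ with $OO^\top=I$ and $X=(XX^\top)^{1/2}O$. If $X$ is rank deficient, any fixed measurable choice will do. Given possibly noisy task gradients $g^i_t$, MOON starts from $M_0=0$, $\xi_1=0$ and iterates
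\begin{equation}\label{eq:moon}
\begin{gathered}
z_t=\Softmax(\xi_t),\qquad M_t=(1-\mu)M_{t-1}+\mu\textstyle\sum_iz_{i,t}g^i_t,\qquad W_t=\Polar(M_t),\\
\Theta_{t+1}=\Theta_t-\alpha W_t,\qquad \xi_{i,t+1}=(1-\beta\gamma)\xi_{i,t}-\beta\ip{g^i_t}{W_t}.
\end{gathered}
\end{equation}
Suppose the objectives are $L$-smooth, the noise variance is $\sigma^2$, and $|\ell^i(\Theta_t)|\le B$ and $h_t\le H$ along the trajectory. The bound of \cite{moon} on $\frac1T\sum_t\E\cG(\Theta_t)$ then has leading terms $\sqrt{LB/T}+(\rho^2\sigma^2LB/T)^{1/4}$.

Our analysis rests on the following elementary identity.

\begin{proposition}[Stability of a Padded Polar Factor]\label{prop:polar}
Let $X=[M,P]$ with $M\in\R^{p\times q}$ and $P\succeq0$. Put $Q=(XX^\top)^{1/2}$ and $O=\Polar(X)$. Then $Q\succeq P$, and every $O'$ with orthonormal rows satisfies
\begin{equation}\label{eq:polar}
\nuc X-\ip{X}{O'}=\tfrac12\tr\big((O'-O)^\top Q\,(O'-O)\big).
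\end{equation}
\end{proposition}

\section{Padded Multi-Objective Orthonormalized Updates}

By \eqref{eq:polar}, a padding $P$ makes the polar factor stable in the metric $P$, and it raises the nuclear norm by at most $\tr P$. A multiple of the identity pays for all $p$ directions. It is enough, however, to be stable in the directions seen by the tasks that currently carry weight.

Fix an iterate and let $G^i=\nabla\ell^i(\Theta)$, with $\nuc{G^i}\le H$. Define
\[
A^i=(G^iG^{i\top})^{1/2}=G^i\Polar(G^i)^\top,\qquad G(z)=\sum_iz_iG^i,\qquad A(z)=\sum_iz_iA^i.
\]
Then $\tr A(z)\le H$ in every dimension. With $\beta=1/(20H)$ and $x_0=0\in\R^m$, repeat for $k=1,\dots,K$:
\begin{equation}\label{eq:inner}
\begin{aligned}
z_k&=\Softmax(-\beta x_{k-1}),\\
[W_k,Y_k]&=\Polar\big(\big[\textstyle\sum_{s\le k}G(z_s),\ A(z_k)\big]\big),\\
\delta_{i,k}&=\ip{G^i}{W_k},\qquad y_{i,k}=\ip{A^i}{Y_k},\qquad x_k=\textstyle\sum_{s\le k}\delta_s+\delta_k-y_k.
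\end{aligned}
\end{equation}
The extra $\delta_k$ predicts the next score. The term $-y_k$ compensates for the dependence of the padding on the weights.

\begin{proposition}[Dimension-Free Acceleration]\label{prop:inner}
The averages $\bar W=\frac1K\sum_kW_k$ and $\bar z=\frac1K\sum_kz_k$ satisfy
\[
\Gap(\Theta;\bar W,\bar z)\le\frac{(20\log m+8)H}{K}.
\]
\end{proposition}

\paragraph{Remark: Comparison with other first-order solvers.}
For entropic weight updates against the unpadded polar factor, the standard bound is $\cO(H^2\epsilon^{-2}\log m)$ steps \cite{freund}. Mirror-prox with a Frobenius regularizer gives $\cO(\rho H\epsilon^{-1}\sqrt{\log m})$ steps \cite{nemirovski}. Proposition~\ref{prop:inner} has the faster rate without the factor $\rho$. Each step costs one polar factor and $\cO(mpq)$ further operations. No rank condition is needed, whereas the recovery of the primal solution in \cite{moon} assumes a full-rank aggregate gradient.

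\subsection{Practical Implementation}

In large-scale training the gradients are noisy, and one would rather not store them all. Algorithm~\ref{alg} keeps the single loop of MOON and makes three changes.

\paragraph{Constant Padding.}
The momentum is padded with $\lambda I$, where $\lambda$ is proportional to the noise level. The direction is then a Lipschitz function of the sample, so one sample can serve both the direction and the scores.

\paragraph{Clipped Logit Increments.}
Each increment passes through $\clip(x)=\max\{-1,\min\{x,1\}\}$. This keeps the dependence on $m$ logarithmic when the noise has only a finite variance.

\paragraph{Averaged Steps.}
Optionally, the parameters move along a running average of the directions. In either case we define
\[
\pi_t=1-(1-\mu)^t,\qquad(\bar W_t,\bar z_t)=\frac{\mu}{\pi_t}\sum_{s\le t}(1-\mu)^{t-s}(W_s,z_s).
\]

\begin{algorithm}[t]
\caption{Padded MOON}\label{alg}
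\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\Theta_1$; $\alpha,\beta>0$; $0\le\gamma\le1/\beta$; $0<\mu\le1$; $\lambda\ge0$. Set $M_0=D_0=0$ and $\xi_1=0$.
\FOR{$t=1$ {\bfseries to} $T$}
\STATE $z_t=\Softmax(\xi_t)$ and $G_t=\sum_iz_{i,t}g^i_t$
\STATE $M_t=(1-\mu)M_{t-1}+\mu G_t$ and $[W_t,Y_t]=\Polar([M_t,\lambda I])$
\STATE $\delta_{i,t}=\ip{g^i_t}{W_t}$ and $\xi_{t+1}=(1-\beta\gamma)\big(\xi_t-\clip(\beta\delta_t)\big)$
\STATE \emph{Plain step:} $\Theta_{t+1}=\Theta_t-\alpha W_t$, or
\STATE \emph{Averaged step:} $D_t=(1-\mu)D_{t-1}+\mu W_t$ and $\Theta_{t+1}=\Theta_t-\alpha D_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The averaged step is $D_t=\pi_t\bar W_t$. For mini-batch gradients, $G_t$ takes one backward pass and $\delta_t$ takes one forward-mode pass. The state has size $\cO(pq+m)$.

\subsection{Convergence Analysis}

\begin{assumption}\label{as:smooth}
$\nuc{\nabla\ell^i(\Theta)-\nabla\ell^i(\Theta')}\le L\spec{\Theta-\Theta'}$ for all $i,\Theta,\Theta'$, and $u_0<\infty$.
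\end{assumption}

We begin with exact gradients.

\begin{theorem}[Deterministic Convergence]\label{thm:det}
Let Assumption~\ref{as:smooth} hold and fix $\epsilon>0$. At each $\Theta_t$, run \eqref{eq:inner} with $H=h_t$ and $K=\lceil(20\log m+8)h_t/\epsilon\rceil$, and call the averages $(\bar W_t,\bar z_t)$. If $h_t=0$, take $\bar W_t=0$ and any $\bar z_t$. Set
\[
\Theta_{t+1}=\Theta_t-\frac{a_t}{L}\bar W_t,\qquad a_t=\max\Big\{0,\ \min_i\ip{\nabla\ell^i(\Theta_t)}{\bar W_t}\Big\}.
\]
Then no objective ever increases, $\Gap(\Theta_t;\bar W_t,\bar z_t)\le\epsilon$ for every $t$, and
\[
\frac1T\sum_{t=1}^T\cG(\Theta_t)\le\sqrt{\frac{2Lu_0}{T}}+\epsilon.
\]
If $R<\infty$, then $h_t\le\sqrt{2LR}$ for every $t$.
\end{theorem}

The proof is in Appendix~\ref{app:det}. Accuracy $2\epsilon$ takes $T=\lceil2Lu_0/\epsilon^2\rceil$ evaluations of the task gradients. This order is optimal already for identical objectives and $p=1$ \cite{carmon}. The number of polar factors is $\cO\big(T(m+\sqrt{LR}\,\epsilon^{-1}\log m)\big)$. For comparison, \cite[Theorem 5.1]{chayti} needs $\widetilde\cO(LRH^{11}m\,\epsilon^{-13})$ gradient evaluations and polar factors, assumes a gradient bound $H$, and controls only the dual part of the gap.

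We turn to noisy gradients. Let $\E_t$ denote expectation given the history $\mathcal F_t$ before the $t$-th sample.

\begin{assumption}\label{as:noise}
$\E_tg^i_t=\nabla\ell^i(\Theta_t)$ and $\E_t\|g^i_t-\nabla\ell^i(\Theta_t)\|_F^2\le\sigma^2$ for all $i,t$.
\end{assumption}

\begin{assumption}\label{as:grad}
$\E h_t^2\le H^2$ for all $t\le T$, where $H>0$. We write $V=H+\rho\sigma$.
\end{assumption}

Assumption~\ref{as:noise} is the oracle of \cite{moon}, and it allows any correlation between tasks. Assumption~\ref{as:grad} is removed in Corollary~\ref{cor:free}. Given a positive $U\ge u_0$ and a scale $\varsigma\ge0$, set
\begin{equation}\label{eq:schedule}
\mu=\min\Big\{1,\frac1\varsigma\sqrt{\frac{LU}{T}}\Big\},\quad
\alpha=\sqrt{\frac{\mu U}{LT}},\quad
\lambda=\frac{\sigma\sqrt\mu}{\rho},\quad
\varepsilon_T=\max\Big\{\sqrt{\frac{LU}T},\Big(\frac{\varsigma^2LU}{T}\Big)^{1/4}\Big\},
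\end{equation}
with $\mu=1$ if $\varsigma=0$.

\begin{theorem}[Stochastic Convergence]\label{thm:stoch}
Let Assumptions~\ref{as:smooth}--\ref{as:grad} hold. Run Algorithm~\ref{alg} with plain steps, with \eqref{eq:schedule} for $\varsigma=\rho\sigma$, and with any $\beta>0$ and $\beta\gamma\le1/T$. Then
\[
\frac1T\sum_{t=1}^T\E\cG(\Theta_t)\le7\varepsilon_T+\frac{4\log m}{\beta T}+\frac52\beta V^2.
\]
For $\beta=V^{-1}\sqrt{\log m/T}$, the right-hand side is at most
\[
7\max\Big\{\sqrt{\frac{LU}T},\Big(\frac{\rho^2\sigma^2LU}{T}\Big)^{1/4}\Big\}+7(H+\rho\sigma)\sqrt{\frac{\log m}{T}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:stoch}. The $T^{-1/4}$ term involves neither $m$, nor $H$, nor a bound on the losses. The rate $T^{-1/4}$ holds for every $\beta$ between $T^{-3/4}$ and $T^{-1/4}$. By contrast, \cite[Theorem 4.9]{chayti} uses the stepsize $T^{-3/4}$, depends on $R$ in place of $u_0$, and under bounded variance has lower-order terms linear in $m$.

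The leading term cannot be improved. Zhang and Lin \cite[Theorem 3.1]{zhanglin} consider one $L$-smooth objective with optimality gap $U$ and noise of variance $\sigma^2$ in the nuclear norm. For $\epsilon\le c\min\{\sqrt{LU},\sigma\}$ and $q=\widetilde\Omega(LU/\epsilon^2)$, they show that any randomized method using only stochastic gradients needs $\Omega(p\sigma^2LU\epsilon^{-4})$ of them to reach an expected gradient of nuclear norm $\epsilon$. Since $\|\cdot\|_F\le\nuc{\cdot}$, this applies here with $m$ copies of the objective.

\begin{theorem}[Iteration-Wise Steepest Common Descent]\label{thm:track}
Let Assumptions~\ref{as:smooth}--\ref{as:grad} hold. Run Algorithm~\ref{alg} with averaged steps, with \eqref{eq:schedule} for $\varsigma=V\sqrt{\log m}$, and with $\beta=V^{-1}\sqrt{\mu\log m}$ and $\beta\gamma=\mu$. Then
\[
\E\Gap(\Theta_t;\bar W_t,\bar z_t)\le21\varepsilon_T\quad\text{for every }1/\mu\le t\le T,
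\qquad
\frac1T\sum_{t=1}^T\E\cG(\Theta_t)\le17\varepsilon_T.
\]
\end{theorem}

The proof is in Appendix~\ref{app:track}. For small $\epsilon$, both quantities are at most $\epsilon$ with $T=\cO(LUV^2\epsilon^{-4}\log m)$, and the burn-in is $1/\mu=\cO(V^2\epsilon^{-2}\log m)$. The certified direction $\bar W_t$ is the one along which the parameters move. The exponent $4$ is optimal by the lower bound above. Appendix~\ref{app:lower} shows that a first direction of accuracy $\epsilon$ can require $\Omega(\rho^2\sigma^2\epsilon^{-2}\log m)$ samples.

\begin{corollary}[No Assumption on the Trajectory]\label{cor:free}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold, and let $u_0\le U\le R<\infty$. Then Assumption~\ref{as:grad} holds automatically in Theorem~\ref{thm:stoch} with $H=\rho\sigma+30\sqrt{LR\log m}$ and $\beta=V^{-1}\sqrt{\log m/T}$. It holds automatically in Theorem~\ref{thm:track} with $H=6\sqrt{LR}$.
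\end{corollary}

\paragraph{Remark: Other norms.}
The proofs of Theorems~\ref{thm:stoch} and~\ref{thm:track} and of Corollary~\ref{cor:free} use the geometry only through norm duality, the bound $\nuc{\cdot}\le\rho\|\cdot\|_F$, and Lemma~\ref{lem:pad}. They therefore hold for any norm $\|\cdot\|$ whose unit ball has Euclidean radius at most $\rho$. Take
\[
\phi(M)=\max_{\|W\|\le1}\big\{\ip MW-\tfrac\lambda2\|W\|_F^2\big\},
\]
and let $W_t$ be a maximizer for $M_t$. This is the Euclidean projection of $M_t/\lambda$ onto the ball, or a linear optimization oracle when $\sigma=\lambda=0$. For several matrix blocks under the largest of their spectral norms, one may instead pad each block, with $\rho^2$ the total number of rows.

\section{Related Work}

\paragraph{Multi-objective Optimization.}
Steepest common descent goes back to Fliege and Svaiter \cite{fliege} and entered multi-task learning through \cite{sener}. Euclidean stochastic variants control the bias of the weights by growing batches, gradient tracking or double sampling \cite{liuvicente,fernando,chen,xiao}. Zhang et al.\ \cite{zhang} bound the Euclidean distance to the steepest direction at every iteration. Yang et al.\ \cite{yang} solve the Euclidean game by stochastic mirror descent with entropic weights in an inner loop. The closest works to ours are \cite{moon,chayti}. Both compare the momentum with the gradient at the \emph{current} weights, which forces the weights to move slowly. We compare it with the gradient at the averaged weights and use a regret inequality for the direction. Solving a game by two no-regret players is classical \cite{freund}, and our clipping argument is a form of Catoni's \cite{catoni}. The induction behind Corollary~\ref{cor:free} extends \cite[Lemma 4.3]{chayti} from exact to stochastic gradients.

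\paragraph{Optimization for matrix-valued parameters.}
Muon \cite{muon} orthonormalizes the momentum, and its tight single-objective complexity is given in \cite{zhanglin}. Jiang et al.\ \cite{jiang} introduced the padded polar factor as an online learner and applied it through the online-to-nonconvex conversion of \cite{o2nc}. The smoothing properties in our Lemma~\ref{lem:pad} are theirs. Li and Tsuchiya \cite{li} obtain a similar effect from finitely many Newton--Schulz steps. Lemma~\ref{lem:mom} combines the be-the-leader inequality \cite{kalai} with the usual momentum estimates \cite{cutkosky}.

The weight-dependent padding is a matrix counterpart of Sherman's area-convex regularizer \cite{sherman}. His method gives the rate of Proposition~\ref{prop:inner} for box--simplex games, that is, for diagonal gradients. Jambulapati and Tian \cite{jambulapati} simplify it and replace the simplex by the spectraplex. Here the box is replaced by the spectral-norm ball, and each update is a single polar factor. The predicted scores in \eqref{eq:inner} follow optimistic mirror descent \cite{rakhlin}.

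\section{A Toy Case}

The following example shows that our guarantees cannot be obtained by retuning MOON. Let $\psi(u)=u$ for $u\ge0$, $\psi(u)=u+u^2/2$ for $-1\le u\le0$, and $\psi(u)=-1/2$ for $u\le-1$. On $\R^{3\times3}$, start from the zero matrix and let
\[
\ell^1(\Theta)=2[\Theta]_{11}+[\Theta]_{22},\qquad \ell^2(\Theta)=\psi(-[\Theta]_{11}).
\]
Then $L=1$, $H=3$ and $u_0\le1/2$. Let $\zeta_t$ be independent random signs and $b_t=2^{t-T}$. Add $\zeta_t(b_t-2)$ to the $(3,3)$ entry of $\nabla\ell^1$, and $\zeta_t(b_t+2)$ to that of $\nabla\ell^2$. Assumption~\ref{as:noise} holds for $t\le T$ with $\sigma=3$.

\begin{proposition}
For every $\alpha,\beta>0$, $\gamma\ge0$ and $\mu\in(0,1]$, the iteration \eqref{eq:moon} satisfies $\cG(\Theta_t)=1/3$ and $\ell^2(\Theta_{t+1})=\ell^2(\Theta_t)+\alpha$ for all $t\le T$. The same holds with exact gradients under the schedule $\beta=1/(mHT)$, $0<\beta\gamma<1$ of \cite{moon}.
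\end{proposition}

\begin{proof}
Where $[\Theta]_{11}\le0$, the gradients are $\diag(2,1,0)$ and $\diag(-1,0,0)$. There $\cG=\min_{w\in[0,1]}(|3w-1|+w)=1/3$.

Suppose that up to time $t$ the weights are uniform and the iterates lie in this region. The aggregate gradients are then $\diag(\frac12,\frac12,\zeta_sb_s)$. Since $b_t>\sum_{s<t}b_s$, we get $W_t=\diag(1,1,\zeta_t)$. The two scores are $3+(b_t-2)$ and $-1+(b_t+2)$, which are equal. So the weights stay uniform, and $[\Theta]_{11}$ decreases by $\alpha$.

With exact gradients, suppose the earlier directions have leading block $I_2$. The scores were then $3$ and $-1$, so $\xi_{2,t}-\xi_{1,t}\le4\beta T=2/3<\log2$. Hence $2z_{1,t}-z_{2,t}>0$, and $W_t$ again has leading block $I_2$.
\end{proof}

On the stochastic instance, Theorems~\ref{thm:stoch} and~\ref{thm:track} give $\cO(T^{-1/4})$. The example is consistent with \cite{moon}, because its losses are not bounded along the trajectory uniformly in $T$.

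\section{Conclusion}

Padding lets the task weights of an orthonormalized method adapt quickly while the optimal stationarity rates are kept. It lowers the cost of iteration-wise guarantees in spectral geometry from $\widetilde\cO(\epsilon^{-13})$ to $\cO(\epsilon^{-3})$ orthonormalizations with exact gradients, and gives the optimal $\cO(\epsilon^{-4})$ samples with noise. The rates depend on the decrease available to all objectives together, and for objectives bounded below they require no assumption on the trajectory.

\appendix
\section{Missing Proofs}

\subsection{Basic Facts}

Squares of vectors and inequalities between vectors are entrywise. A scalar added to a vector is added to each entry. By Assumption~\ref{as:smooth}, $\cG$ is $L$-Lipschitz in the spectral norm, and for $\spec W\le1$,
\begin{equation}\label{eq:descent}
\ell^i(\Theta-\alpha W)\le\ell^i(\Theta)-\alpha\ip{\nabla\ell^i(\Theta)}{W}+L\alpha^2/2.
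\end{equation}
Take $W$ to be a maximizer in \eqref{eq:game} and $\alpha=\cG(\Theta)/L$, and then repeat the argument for a single objective. This gives
\begin{equation}\label{eq:self}
\cG(\Theta_1)^2\le2Lu_0,\qquad h_t^2\le2L\Big(R+\max_i\big(\ell^i(\Theta_t)-\ell^i(\Theta_1)\big)\Big).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:polar}]
We have $Q^2=MM^\top+P^2\succeq P^2$, and the square root is operator monotone. Next, $\tr(O^\top QO)=\tr(O'^\top QO')=\tr Q=\nuc X$ and $\tr(O'^\top QO)=\ip X{O'}$. Expanding the right-hand side of \eqref{eq:polar} gives the identity.
\end{proof}

\subsection{Convergence Analysis for Deterministic Gradient}\label{app:det}

In \eqref{eq:inner}, write $X_k=[\sum_{s\le k}G(z_s),A(z_k)]$, $O_k=[W_k,Y_k]$ and $Q_k=(X_kX_k^\top)^{1/2}$. Put $v_k=\delta_k-y_k$ and $v_0=0$. For $k\ge2$, let
\[
\Gamma_k=\tr\big((O_k-O_{k-1})^\top Q_{k-1}(O_k-O_{k-1})\big).
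\]
By norm duality, $|\delta_{i,k}|\le H$ and $|y_{i,k}|\le H$, so $|v_{i,k}|\le2H$.

\begin{lemma}\label{lem:scores}
For $k\ge2$, we have $z_k\le2z_{k-1}$ and
\[
\ip{z_{k-1}}{(y_k-y_{k-1})^2}\le H\Gamma_k,\qquad\ip{z_{k-1}}{(v_k-v_{k-1})^2}\le2H\Gamma_k.
\]
\end{lemma}

\begin{proof}
For $k\ge1$, the entries of $x_k-x_{k-1}=\delta_k+v_k-v_{k-1}$ are at most $5H$ in absolute value. So a weight grows in one step by a factor of at most $e^{10\beta H}=e^{1/2}\le2$.

If $CC^\top=cI$, the Cauchy--Schwarz inequality gives, for every $E$,
\[
\ip{A^iC}{E}^2\le\tr(C^\top A^iC)\tr(E^\top A^iE)\le cH\tr(E^\top A^iE).
\]
Now $y_{i,k}=\ip{A^i[0,I]}{O_k}$ and $v_{i,k}=\ip{A^i[\Polar(G^i),-I]}{O_k}$, which correspond to $c=1$ and $c=2$. Take $E=O_k-O_{k-1}$, average over $i$ with weights $z_{k-1}$, and use $A(z_{k-1})\preceq Q_{k-1}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inner}]
Let $\dot z_k=z_{k+1}-z_k$.

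\emph{The direction.} We have $\nuc{X_1}=\ip{z_1}{\delta_1+y_1}$. For $k\ge2$, \eqref{eq:polar} gives
\[
\nuc{X_k}-\nuc{X_{k-1}}=\ip{X_k-X_{k-1}}{O_k}-\tfrac12\Gamma_k=\ip{z_k}{\delta_k}+\ip{\dot z_{k-1}}{y_k}-\tfrac12\Gamma_k.
\]
Summing over $k$,
\begin{equation}\label{eq:dirside}
\nuc{X_K}=\sum_{k=1}^K\ip{z_k}{\delta_k}+\ip{z_1}{y_1}+\sum_{k=1}^{K-1}\ip{\dot z_k}{y_{k+1}}-\frac12\sum_{k=2}^K\Gamma_k.
\end{equation}

\emph{The weights.} Let $F(x)=-\beta^{-1}\log\sum_ie^{-\beta x_i}$, so that $\log z_{i,k+1}=\beta(F(x_k)-x_{i,k})$. With $\KL_k=\sum_iz_{i,k+1}\log(z_{i,k+1}/z_{i,k})$, this yields
\[
F(x_k)-F(x_{k-1})=\ip{z_{k+1}}{\delta_k+v_k-v_{k-1}}+\beta^{-1}\KL_k.
\]
Summing by parts,
\begin{equation}\label{eq:wside}
F(x_{K-1})-F(0)=\ip{z_K}{v_{K-1}}+\sum_{k=1}^{K-1}\Big(\ip{z_k}{\delta_k}+\ip{\dot z_k}{\delta_k-v_{k-1}}+\beta^{-1}\KL_k\Big).
\end{equation}

\emph{The cross terms.} Put $e_k=y_{k+1}-\delta_k+v_{k-1}=(y_{k+1}-y_k)-(v_k-v_{k-1})$. Subtract \eqref{eq:wside} from \eqref{eq:dirside} and use $\ip{z_K}{\delta_K-v_{K-1}}+\ip{z_1}{y_1}\le4H$:
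\begin{equation}\label{eq:cross}
\nuc{X_K}-F(x_{K-1})+F(0)\le4H+\sum_{k=1}^{K-1}\big(\ip{\dot z_k}{e_k}-\beta^{-1}\KL_k\big)-\frac12\sum_{k=2}^K\Gamma_k.
\end{equation}
Taylor's theorem for $u\log u$ and Lemma~\ref{lem:scores} give
\[
\KL_k\ge\sum_i\frac{\dot z_{i,k}^2}{2\max\{z_{i,k},z_{i,k+1}\}}\ge\sum_i\frac{\dot z_{i,k}^2}{4z_{i,k}}.
\]
By Young's inequality, $\ip{\dot z_k}{e_k}-\beta^{-1}\KL_k\le\beta\ip{z_k}{e_k^2}$. Lemma~\ref{lem:scores} also gives
\[
\ip{z_k}{e_k^2}\le2\ip{z_k}{(y_{k+1}-y_k)^2}+2\ip{z_k}{(v_k-v_{k-1})^2}\le2H\Gamma_{k+1}+8H\Gamma_k.
\]
For $k=1$ this holds with the convention $\Gamma_1=H$, because $v_1^2\le4H^2$. Since $10\beta H=1/2$, the terms $\Gamma_2,\dots,\Gamma_K$ are absorbed, and the right-hand side of \eqref{eq:cross} is at most $4H+8\beta H^2=4.4H$.

Finally, $K\nuc{G(\bar z)}\le\nuc{X_K}$ and $F(0)=-20H\log m$, while
\[
F(x_{K-1})\le\min_ix_{i,K-1}\le K\min_i\ip{G^i}{\bar W}+3H.
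\]
Hence $K\Gap(\Theta;\bar W,\bar z)\le(20\log m+7.4)H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Proposition~\ref{prop:inner} gives the gap bound, and hence $\cG(\Theta_t)\le a_t+\epsilon$. By \eqref{eq:descent}, every objective decreases by at least $a_t^2/(2L)$ at step $t$. Therefore $\sum_ta_t^2\le2Lu_0$, and $\frac1T\sum_ta_t\le\sqrt{2Lu_0/T}$. The bound on $h_t$ follows from \eqref{eq:self}.
\end{proof}

\subsection{Convergence Analysis for Stochastic Gradient}\label{app:stoch}

Throughout, Assumptions~\ref{as:smooth} and~\ref{as:noise} hold and $\lambda=\sigma\sqrt\mu/\rho$. We write
\[
\theta=1-\mu,\qquad \nu=\beta\gamma,\qquad n=\rho\sigma\sqrt\mu=\rho^2\lambda,\qquad\omega_{t,s}=\mu\theta^{t-s},
\]
\[
\eta^i_t=g^i_t-\nabla\ell^i(\Theta_t),\qquad\eta_t=\sum_iz_{i,t}\eta^i_t,\qquad d_{i,t}=\ip{\nabla\ell^i(\Theta_t)}{W_t}.
\]
Since $z_t$ is $\mathcal F_t$-measurable, $\E_t\eta_t=0$ and $\E_t\|\eta_t\|_F^2\le\sigma^2$. Both step rules satisfy $\spec{\Theta_{t+1}-\Theta_t}\le\alpha$, and the next three lemmas hold for either. In particular $h_t\le h_1+L\alpha t$, so all expectations below are finite.

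\begin{lemma}\label{lem:pad}
Let $\phi(M)=\nuc{[M,\lambda I]}-\rho^2\lambda$, and let $W(M)$ be the first block of $\Polar([M,\lambda I])$. Then $\phi$ is convex, $\phi(0)=0$, and $\phi(M)\ge\max\{0,\nuc M-n\}$. The matrix $W(M)$ is a subgradient of $\phi$ at $M$, and $\spec{W(M)}\le1$. If $\lambda>0$, then $\|W(M)-W(M')\|_F\le\|M-M'\|_F/\lambda$.
\end{lemma}

\begin{proof}
The function $\phi$ is a norm of an affine map minus a constant, and deleting a block does not increase the nuclear norm. This gives the first three claims. Let $X=[M,\lambda I]$ and $X'=[M',\lambda I]$ have polar factors $O$ and $O'$. The block $W(M)$ of $O$ has spectral norm at most one, and $\nuc{X'}\ge\ip{X'}{O}=\nuc X+\ip{M'-M}{W(M)}$. Adding \eqref{eq:polar} for $X$ and for $X'$ gives
\[
\ip{M-M'}{W(M)-W(M')}=\ip{X-X'}{O-O'}\ge\lambda\|W(M)-W(M')\|_F^2,
\]
and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

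\begin{lemma}\label{lem:mom}
Let $\tau_t=\sum_{s\le t}\omega_{t,s}(t-s)$. Then $\tau_t+t\theta^t\le\theta/\mu$, and
\begin{align}
\mu\ip{G_t}{W_t}&\ge\phi(M_t)-\theta\phi(M_{t-1}),\label{eq:btl}\\
\E\phi(M_t)&\ge\pi_t\E\nuc{\nabla\ell^{\bar z_t}(\Theta_t)}-L\alpha\tau_t-2n.\label{eq:cert}
\end{align}
\end{lemma}

\begin{proof}
The first claim follows from $\sum_{k\ge0}\mu\theta^kk=\theta/\mu$ and $\sum_{k\ge t}\mu\theta^kk\ge t\theta^t$. The subgradient inequality at $M_t$, convexity and $\phi(0)=0$ give
\[
\phi(M_t)-\mu\ip{G_t}{W_t}\le\phi(\theta M_{t-1})\le\theta\phi(M_{t-1}),
\]
which is \eqref{eq:btl}. For \eqref{eq:cert}, write
\[
M_t=\pi_t\nabla\ell^{\bar z_t}(\Theta_t)+\sum_{s\le t}\omega_{t,s}\big(\nabla\ell^{z_s}(\Theta_s)-\nabla\ell^{z_s}(\Theta_t)\big)+\sum_{s\le t}\omega_{t,s}\eta_s.
\]
The middle sum has nuclear norm at most $L\alpha\tau_t$. The last sum consists of martingale differences, so its expected squared Frobenius norm is at most $\mu^2\sigma^2/(1-\theta^2)\le\mu\sigma^2$. Its expected nuclear norm is therefore at most $n$. Now use $\phi(M_t)\ge\nuc{M_t}-n$.
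\end{proof}

No bound on the movement of the weights was used. For the next lemma, let $(\cA,\Lambda)$ be either $(\max_i,\ \log m)$ or $(\frac1m\sum_i,\ 0)$. In both cases $\cA:\R^m\to\R$ is monotone and sublinear, and $\cA(x+c)=\cA(x)+c$ for scalars $c$. Moreover $\cA(x)\le\Phi(x)+\Lambda$, where $\Phi(x)=\log(\frac1m\sum_ie^{x_i})$.

\begin{lemma}\label{lem:weights}
Fix $t$, and suppose $\E h_s^2\le H^2$ for $s\le t$. Let $0\le\kappa\le\nu$, $w_s=(1-\kappa)^{t-s}$ and $S=\sum_{s\le t}w_s$. Then
\[
\E\,\cA\Big(\sum_{s\le t}w_s\big(\ip{G_s}{W_s}-d_s\big)\Big)\le\frac{(3+\nu S)\Lambda}{\beta}+S\Big(\frac52\beta V^2+n\Big).
\]
\end{lemma}

\begin{proof}
We use $e^{\clip(x)}\le1+x+x^2$, which holds for all real $x$, and the fact that $\clip$ is odd.

\emph{Regret of the weights.} Let $c_s=\clip(\beta\delta_s)$ and $f_s=-\log\sum_iz_{i,s}e^{-c_{i,s}}$. Since $\ip{z_s}{\delta_s}=\ip{G_s}{W_s}$,
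\begin{equation}\label{eq:mix}
f_s\ge\beta\ip{G_s}{W_s}-\beta^2\ip{z_s}{\delta_s^2}.
\end{equation}
Define $r_0=0$ and $r_s=(1-\nu)r_{s-1}+f_s-c_s\in\R^m$. By induction, $\xi_s$ and $(1-\nu)r_{s-1}$ differ by a constant vector, so they have the same softmax $z_s$. The definition of $f_s$ and the convexity of $\Phi$ then give
\[
\Phi(r_s)=\Phi\big((1-\nu)r_{s-1}\big)\le(1-\nu)\Phi(r_{s-1})\le0.
\]
Hence $\cA(r_s)\le\Lambda$. Since $\sum_sw_s(f_s-c_s)=r_t+(\nu-\kappa)\sum_{s<t}w_{s+1}r_s$, we obtain
\begin{equation}\label{eq:regret}
\cA\Big(\sum_sw_s(f_s-c_s)\Big)\le(1+\nu S)\Lambda.
\end{equation}

\emph{Bias of the scores.} Let $\bar d_s=\E_sd_s$. The matrix $W^0_s=W(M_s-\mu\eta_s)$ is $\mathcal F_s$-measurable. If $\sigma>0$, Lemma~\ref{lem:pad} gives
\[
\E_s\delta_{i,s}-\bar d_{i,s}=\E_s\ip{\eta^i_s}{W_s-W_s^0}\le\frac\mu\lambda\,\E_s\big[\|\eta^i_s\|_F\|\eta_s\|_F\big]\le\frac{\mu\sigma^2}\lambda=n.
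\]
If $\sigma=0$, the left-hand side is zero. Also $\E_s\delta_{i,s}^2\le\E_s\nuc{g^i_s}^2\le V_s^2$, where $V_s=h_s+\rho\sigma$ satisfies $\E V_s^2\le V^2$.

\emph{Concentration.} Put
\[
Z_s=c_s-\beta\bar d_s-\beta n-\beta^2V_s^2,\qquad Z'_s=\beta(\bar d_s-d_s)-\tfrac12\beta^2V_s^2.
\]
We have $\E_se^{c_{i,s}}\le1+\beta(\bar d_{i,s}+n)+\beta^2V_s^2$, so $\E_se^{Z_{i,s}}\le1$. Since $|d_{i,s}|\le h_s\le V_s$, Hoeffding's lemma gives $\E_se^{Z'_{i,s}}\le1$. As $0\le w_s\le1$, Jensen's inequality and the tower property yield $\E\exp(\sum_sw_sZ_{i,s})\le1$ for each $i$. A second use of Jensen's inequality gives $\E\Phi(\sum_sw_sZ_s)\le0$. The same holds for $Z'$, so
\begin{equation}\label{eq:conc}
\E\cA\Big(\sum_sw_sZ_s\Big)\le\Lambda,\qquad\E\cA\Big(\sum_sw_sZ'_s\Big)\le\Lambda.
\end{equation}

By \eqref{eq:mix},
\[
\beta\big(\ip{G_s}{W_s}-d_s\big)\le(f_s-c_s)+Z_s+Z'_s+\beta n+\tfrac32\beta^2V_s^2+\beta^2\ip{z_s}{\delta_s^2}.
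\]
Sum with weights $w_s$, apply $\cA$, and take expectations. The claim follows from \eqref{eq:regret}, \eqref{eq:conc} and $\E\ip{z_s}{\delta_s^2}\le V^2$.
\end{proof}

These lemmas give a bound for arbitrary stepsizes. Write $\boldsymbol\ell=(\ell^1,\dots,\ell^m)$.

\begin{theorem}\label{thm:general}
With plain steps, if $\E h_s^2\le H^2$ for $s\le t$, then
\begin{align*}
&\E\Big[\frac1\alpha\cA\big(\boldsymbol\ell(\Theta_{t+1})-\boldsymbol\ell(\Theta_1)\big)+\sum_{s\le t}\cG(\Theta_s)\Big]\\
&\qquad\le\frac{3\Lambda}\beta+\cG(\Theta_1)\sum_{s\le t}\theta^s+t\Big(\frac{L\alpha}\mu+3n+\frac52\beta V^2+\gamma\Lambda\Big).
\end{align*}
\end{theorem}

\begin{proof}
By \eqref{eq:descent}, $\alpha^{-1}(\boldsymbol\ell(\Theta_{t+1})-\boldsymbol\ell(\Theta_1))\le-\sum_sd_s+tL\alpha/2$. Summing \eqref{eq:btl} and using $\phi\ge0$ gives $\sum_s\ip{G_s}{W_s}\ge\sum_s\phi(M_s)$. Lemma~\ref{lem:weights} with $\kappa=0$ therefore yields
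\[
\E\Big[\frac1\alpha\cA\big(\boldsymbol\ell(\Theta_{t+1})-\boldsymbol\ell(\Theta_1)\big)+\sum_s\phi(M_s)\Big]\le\frac{3\Lambda}\beta+t\Big(\frac{L\alpha}2+n+\frac52\beta V^2+\gamma\Lambda\Big).
\]
Since $\cG(\Theta_s)\le\cG(\Theta_1)+L\alpha s$, Lemma~\ref{lem:mom} gives
\[
\E\phi(M_s)\ge\E\cG(\Theta_s)-\theta^s\cG(\Theta_1)-L\alpha\theta/\mu-2n.
\]
It remains to note that $\theta/\mu+1/2\le1/\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stoch}]
For any $\varsigma$, the schedule \eqref{eq:schedule} satisfies
\begin{equation}\label{eq:tuning}
\varepsilon_T=\sqrt{\frac{LU}{\mu T}}=\frac U{\alpha T}=\frac{L\alpha}\mu,\qquad\varsigma\sqrt\mu\le\varepsilon_T,\qquad\cG(\Theta_1)\sum_{s\le T}\theta^s\le\sqrt2\,T\varepsilon_T.
\end{equation}
The last inequality uses \eqref{eq:self} and $\sum_{s\le T}\theta^s\le\min\{T,1/\mu\}\le\sqrt{T/\mu}$. Here $\varsigma=\rho\sigma$, so $n\le\varepsilon_T$. Also $\gamma\le1/(\beta T)$. For every $t\le T$, the right-hand side of Theorem~\ref{thm:general} with $\cA=\max$ is thus at most
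\begin{equation}\label{eq:rhs}
T\Big(6\varepsilon_T+\frac{4\log m}{\beta T}+\frac52\beta V^2\Big).
\end{equation}
Take $t=T$, use $\max_i(\ell^i(\Theta_{T+1})-\ell^i(\Theta_1))\ge-U$, and divide by $T$.
\end{proof}

If $U$ also bounds the optimality gap of the mean loss, the second choice of $\cA$ gives the bound $7\varepsilon_T+\frac52\beta V^2$ whenever $\beta\gamma\le1$. In that case $m$ does not appear at all. This recovers the rates of \cite{moon} for every $\beta=\cO(T^{-1/2})$ without noise and every $\beta=\cO(T^{-1/4})$ with noise.

\subsection{Iteration-Wise Analysis}\label{app:track}

\begin{proof}[Proof of Theorem~\ref{thm:track}]
Write $\Gap_t=\Gap(\Theta_t;\bar W_t,\bar z_t)$. Apply Lemma~\ref{lem:weights} with $\cA=\max$ and $\kappa=\nu=\mu$, and multiply by $\mu$. Since $\mu S=\pi_t\le1$,
\[
\E\Big[\sum_{s\le t}\omega_{t,s}\ip{G_s}{W_s}-\min_i\sum_{s\le t}\omega_{t,s}d_{i,s}\Big]\le\frac{4\mu\log m}\beta+\frac52\beta V^2+n.
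\]
By \eqref{eq:btl}, the first sum is at least $\phi(M_t)$. By smoothness,
\[
\sum_{s\le t}\omega_{t,s}d_{i,s}\le\pi_t\ip{\nabla\ell^i(\Theta_t)}{\bar W_t}+L\alpha\tau_t.
\]
Together with \eqref{eq:cert}, this gives
\begin{equation}\label{eq:gap}
\pi_t\,\E\Gap_t\le\frac{2L\alpha}\mu+3n+\frac{4\mu\log m}\beta+\frac52\beta V^2.
\end{equation}
By \eqref{eq:tuning}, $\mu\log m/\beta=\beta V^2=\varsigma\sqrt\mu\le\varepsilon_T$ and $n\le\varepsilon_T/\sqrt{\log2}$. The right-hand side of \eqref{eq:gap} is thus at most $13\varepsilon_T$. For $t\ge1/\mu$ we have $\pi_t\ge1-1/e$, which proves the first claim.

For every $i$, $\ip{\nabla\ell^i(\Theta_s)}{D_s}\ge\pi_s(\cG(\Theta_s)-\Gap_s)$. Summing \eqref{eq:descent} gives, for $t\le T$,
\begin{equation}\label{eq:avgdescent}
\E\Big[\max_i\big(\ell^i(\Theta_{t+1})-\ell^i(\Theta_1)\big)+\alpha\sum_{s\le t}\pi_s\cG(\Theta_s)\Big]\le\alpha t\Big(13\varepsilon_T+\frac{L\alpha}2\Big)\le13.5\,U.
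\end{equation}
At $t=T$ the maximum is at least $-U$, so $\frac1T\sum_s\pi_s\E\cG(\Theta_s)\le14.5\,\varepsilon_T$. Finally, $1-\pi_s=\theta^s$ and $s\theta^s\le1/\mu$, so
\[
\frac1T\sum_s\theta^s\cG(\Theta_s)\le\frac1T\sum_s\theta^s\big(\cG(\Theta_1)+L\alpha s\big)\le(\sqrt2+1)\varepsilon_T.
\]
The two bounds add up to less than $17\varepsilon_T$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:free}}

We show $\E h_t^2\le H^2$ by induction on $t$. The case $t=1$ follows from \eqref{eq:self}. Suppose the bound holds up to time $t$. Theorem~\ref{thm:general} and \eqref{eq:avgdescent} use it only up to that time, so both are available.

In the setting of Theorem~\ref{thm:stoch}, the bound \eqref{eq:rhs} and $\cG\ge0$ give
\[
\E\max_i\big(\ell^i(\Theta_{t+1})-\ell^i(\Theta_1)\big)\le6U+7V\sqrt{U\log m/L}.
\]
Here $U\le R$ and $V\le2H$. By \eqref{eq:self},
\[
\E h_{t+1}^2\le14LR+28H\sqrt{LR\log m}\le\Big(\frac{14}{900\log2}+\frac{28}{30}\Big)H^2\le H^2.
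\]
In the setting of Theorem~\ref{thm:track}, \eqref{eq:self} and \eqref{eq:avgdescent} give $\E h_{t+1}^2\le2L(R+13.5U)\le29LR\le H^2$. \qed

\section{A Lower Bound on the Burn-In}\label{app:lower}

\begin{proposition}
Suppose a randomized method observes $t$ samples of all task gradients and then outputs $W$ and $z$, with $\spec W\le1$ and $z\in\Delta_m$. There are linear objectives with gradients of nuclear norm $b=\frac12\rho\sigma\sqrt{\log m/t}$, and an oracle satisfying Assumption~\ref{as:noise}, for which $\E\Gap(\Theta;W,z)\ge b/4$ at every $\Theta$.
\end{proposition}

\begin{proof}
Let $J=[I_p,0]/p\in\R^{p\times q}$, so that $\nuc J=1$ and $\|J\|_F=1/\rho$. Under $P_0$, every gradient equals $bJ$. Under $P_j$, the $j$-th gradient is $-bJ$ instead. The noise is $\rho\sigma J$ times a standard normal variable, independently across tasks and time. With $w=\ip JW\in[-1,1]$, the gap is $b(1-w)$ under $P_0$ and at least $b|w|$ under $P_j$.

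The observations do not depend on the query points. Under $P_0$, the likelihood ratios $dP_j/dP_0$ are independent, with mean one and second moment $\exp(4tb^2/(\rho^2\sigma^2))=m$. The mixture $\bar P=\frac1m\sum_jP_j$ therefore has $\chi^2(\bar P\|P_0)=(m-1)/m\le1$, and its total variation distance from $P_0$ is at most $1/2$. Hence $\E_{P_0}(1-|w|)+\E_{\bar P}|w|\ge1/2$, and one of the $m+1$ instances has expected gap at least $b/4$.
\end{proof}

Inequality \eqref{eq:gap} does not use the finiteness of $u_0$, and it applies to these objectives with $L=0$. At $t=\lceil1/\mu\rceil$ and $\beta=V^{-1}\sqrt{\mu\log m}$ it gives an expected gap of $\cO(V\sqrt{\log m/t})$. This matches the lower bound when $H=\cO(\rho\sigma)$.

\section{Limitations}

We assume exact polar factors of the padded matrices, and the stochastic schedules use the problem constants and the horizon. The gap guarantees concern averaged directions and weights, whereas \cite{chayti} certifies the current weights. The method of Theorem~\ref{thm:det} has an inner loop and stores all task gradients, and we do not know whether its $\epsilon^{-3}$ count of polar factors is optimal. The sample complexity in Theorem~\ref{thm:track} exceeds the stationarity lower bound by a factor of order $(1+H^2/(\rho^2\sigma^2))\log m$. We report no experiments.

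\end{document}
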